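# A Short Proof of the Finite-Sample Generalization Bound for Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the generalization bound of Huang and Szepesvári [2014] for empirical risk minimization in partially linear models. The difficulty is that the linear part is unconstrained and the response may be unbounded. We show that a single uniform deviation bound, over a fixed bounded class, controls both the size of the linear part and the excess risk. The idea is to shrink the linear part towards zero while holding the nonparametric part fixed. The proof needs no ratio-type inequality, no estimate of empirical eigenvalues and no passage through the fixed design setting. It also removes two of the four original assumptions and the explicit dimension term.

## 1 INTRODUCTION

This paper concerns the predictive performance of *partially linear models*, whose predictors have the form

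$$f(x)=\phi(x)^\top\theta+h(x). \tag{1}$$

Here $\phi$ is a known feature map, $\theta\in\mathbb R^d$ is unconstrained, and $h$ belongs to a bounded class $\mathcal H$ with a finite entropy integral. Huang and Szepesvári [2014] proved that, for a family of convex losses, the empirical risk minimizer has excess risk $O(\sqrt{\log(1/\delta)/n})$ with probability $1-\delta$, once $n$ is large compared with $\log(1/\delta)$. The model is also studied in the thesis of Huang [2017].

The closest work to ours is their proof, which is the only one we know. Most of it is spent on bounding the linear part. For each $h$, it compares the best linear part for the sample with the best linear part for the risk conditioned on the inputs. This comparison point moves with $h$ and with the data. The proof therefore assumes that the risk is curved at that point and that the point is a Lipschitz function of $h$. It then uses a matrix Chernoff bound, entropy estimates for tubes of normalized increments, and an extension of a ratio-type inequality of van de Geer [1990]. Two further deviation bounds give the excess risk. The later bound of Balázs et al. [2016] also allows unbounded responses and estimates, but it takes an enclosing deterministic class as a hypothesis, and finding such a class is the issue here.

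Our observation is that *zero* is a good enough comparison point. If $h+g$ fits the sample at least as well as $h$, then by convexity so does $h+tg$ for $0\le t\le1$. Choose $t$ so that $tg$ lies in a fixed ball. Uniform convergence on the ball shows that $h+tg$ has moderate risk, and this keeps $tg$ away from the boundary. Hence $g$ was in the ball to begin with.

The ingredients are classical. Localization by convexity appears in Hjort and Pollard [1993], van de Geer [2000] and Chinot et al. [2020], and Huang and Szepesvári use it around their moving comparison point. The deviation bound follows the Rademacher method [Bartlett and Mendelson, 2002], with the subgaussian form of the bounded difference inequality [Meir and Zhang, 2003, Kontorovich, 2014, Maurer and Pontil, 2021]. Our contribution is to show that, with the right comparison point, these suffice.

Section 2 fixes the notation and Section 3 states the assumptions and results. Appendices A–C contain the whole proof. Appendix D proves an optional refinement on which nothing else depends.

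## 2 PROBLEM SETTING AND NOTATION

Let $\mathcal X$ be a complete separable metric space and $\mathcal Y\subset\mathbb R$. Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent copies of $Z=(X,Y)\in\mathcal X\times\mathcal Y$. For a loss $\ell:\mathcal Y\times\mathbb R\to[0,\infty)$, put $\bar\ell(x,t)=\mathbb E[\ell(Y,t)\mid X=x]$ and

$$L(f)=\mathbb E\,\ell(Y,f(X)),\qquad L_n(f)=\frac1n\sum_{i=1}^n\ell(Y_i,f(X_i)),\qquad \bar L_n(f)=\frac1n\sum_{i=1}^n\bar\ell(X_i,f(X_i)).$$

We write $\|\cdot\|$ for the Euclidean norm, and

$$\|f\|_2^2=\mathbb Ef(X)^2,\qquad \|f\|_n^2=\frac1n\sum_{i=1}^nf(X_i)^2,\qquad \|f\|_{\infty,n}=\max_{i\le n}|f(X_i)|.$$

As in the original paper, the functions in $\mathcal H$ are bounded by $r>0$, and $\|\phi(x)\|\le1$ for all $x$. Let $g_\theta=\phi^\top\theta$ and $\mathcal F=\{h+g_\theta:h\in\mathcal H,\ \theta\in\mathbb R^d\}$. The matrix $G=\mathbb E[\phi(X)\phi(X)^\top]$ has rank $\rho\ge1$ and smallest positive eigenvalue $\lambda\le1$.

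Since $\phi(X)\in\operatorname{Im}G$ almost surely, projecting $\theta$ onto $\operatorname{Im}G$ changes $g_\theta$ only on a fixed null set. We therefore take $\theta\in\operatorname{Im}G$ throughout, so that

$$\sqrt\lambda\,\|\theta\|\le\|g_\theta\|_2\le\|g_\theta\|_\infty\le\|\theta\|. \tag{2}$$

If $G$ is singular and another representative of $\theta$ is used, $\|g_\theta\|_\infty$ must be read as an essential supremum, because the data do not constrain the component in $\ker G$.

Let $f_n=h_n+g_{\theta_n}$ and $f^*=h^*+g_{\theta^*}$ minimize $L_n$ and $L$ over $\mathcal F$. For each $h$, let $g_{h,n}$ minimize $L_n(h+g_\theta)$ over the linear part. We adopt the usual conventions that these minimizers exist and that suprema are measurable. The quantity we control is

$$S_n=\sup\{\|\theta\|:\ \theta\in\operatorname{Im}G,\ \ L_n(h+g_\theta)\le L_n(h)\text{ for some }h\in\mathcal H\}.$$

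It bounds both $\|\theta_n\|$ and $\sup_h\|g_{h,n}\|_\infty$, however ties are broken.

## 3 ASSUMPTIONS AND RESULTS

### 3.1 Assumptions

We use only Assumptions 3.1 and 3.3 of Huang and Szepesvári [2014], which are the following.

**Assumption 3.1** (Loss function).

(i) *Convexity.* Each $\ell(y,\cdot)$ is convex.

(ii) *Reference predictor.* For some bounded measurable $\hat h$ and $Q<\infty$, we have $\bar\ell(X,\hat h(X))\le Q$ a.s.

(iii) *Subgaussian Lipschitz constants.* There is $\beta>0$ such that, for each $b>0$, $\ell(y,\cdot)$ is $K_\ell(y,b)$-Lipschitz on $[-b,b]$, where $\mathbb E[\exp(\beta^2K_\ell(Y,b)^2)\mid X]\le\Gamma_b<\infty$ a.s.

(iv) *Level sets.* For each $c\ge0$ there is a constant $R_c<\infty$ such that, for all $n$, all inputs $X_1,\dots,X_n$ and all $f\in\mathcal F$, the inequality $\bar L_n(f)\le c$ implies $\|f\|_n\le R_c$.

**Assumption 3.2** (Entropy). There is a constant $C_H>0$ such that, for all $n$,
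$$\int_0^1\sqrt{\log N(u,\mathcal H,\|\cdot\|_{\infty,n})}\,du\le C_H\quad\text{a.s.},$$
where $N$ denotes the covering number.

Set $\kappa_b=\beta^{-1}\sqrt{\max(1,\log_2\Gamma_b)}$. By (iii) and Jensen's inequality, almost surely,

$$\mathbb E\big[e^{K_\ell(Y,b)^2/\kappa_b^2}\mid X\big]\le2,\qquad \mathbb E[K_\ell(Y,b)^2\mid X]\le\kappa_b^2. \tag{3}$$

With $\hat r=\max(r,\|\hat h\|_\infty)$, conditions (ii) and (iii) then give

$$\sup_{|t|\le r}\bar\ell(X,t)\le B:=Q+2\hat r\kappa_{\hat r}\quad\text{a.s.} \tag{4}$$

In particular, $L(h)\le B$ for every $h\in\mathcal H$.

*Example 3.1* (A flat loss). The omitted assumptions are "Non-flat Loss" and "Lipschitzness of the Parametric Solution Path". Omitting them does enlarge the scope. Let $\phi\equiv1$, $0\in\mathcal H$ and $\ell(y,t)=|y-t|$, and let $Y$ be a uniform sign independent of $X$. Assumption 3.1 holds with $R_c=c+2r$. However, $\bar\ell(x,t)=\max(1,|t|)$ is constant on $[-1,1]$, so non-flatness fails.

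### 3.2 Results

Let $D$ be the universal constant in Dudley's inequality (Appendix A), and define

$$T=R_{B+1}+r+1,\qquad U=T/\sqrt\lambda,\qquad A=D\max(1,2r)\,C_H .$$

For $u>0$, define

$$\varepsilon_n(u,\delta)=\frac{4\kappa_{r+u}}{\sqrt n}\Big(A+4(r+u)\sqrt{\log(2/\delta)}\Big).$$

The first result bounds the linear part.

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, $\|\theta^*\|<U$. Moreover, let $c_1=64\kappa_{r+U}^2A^2$ and $c_2=4096\kappa_{r+U}^2T^2$. If $0<\delta<1$ and*

$$n\ge c_1+c_2\frac{\log(2/\delta)}{\lambda}, \tag{5}$$

*then*
$$\mathbb P\Big(\sup_{h\in\mathcal H}\|g_{h,n}\|_\infty\ge U\Big)\le\mathbb P(S_n\ge U)\le\delta.$$

The second is the generalization bound.

**Theorem 3.2.** *Under Assumptions 3.1 and 3.2, if $0<\delta<1$ and (5) holds, then with probability at least $1-2\delta$,*

$$L(f_n)-L(f^*)\le\varepsilon_n(U,\delta). \tag{6}$$

*Remark 3.1* (The original statement). Theorem 3.2 of Huang and Szepesvári [2014] asserts that there are positive constants $c,c_1,\dots,c_4,\alpha$ and $U\ge\|g_{\theta^*}\|_\infty$ such that

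$$L(f_n)-L(f^*)\le c_3\frac{C_H+\rho^{1/2}(\log U)_+}{\sqrt n}+2(r+U)\sqrt{\frac{\log(2/\delta)}{\alpha n}}+c_4\sqrt{\frac{\log(1/\delta)}{2n}}$$

with probability at least $1-3\delta$, whenever $\log(1/\delta)\ge c$ and $n\ge c_1+c_2\log(4\rho/\delta)/\lambda$. This follows from (6) with

$$c_3=4D\max(1,2r)\,\kappa_{r+U},\qquad \alpha=(8\kappa_{r+U})^{-2},$$

and arbitrary $c,c_4>0$. The term in $\rho$, the last term and the restriction $\log(1/\delta)\ge c$ are not needed. Alternatively, taking $c=A^2/(r+U)^2$ and $\alpha=(10\kappa_{r+U})^{-2}$ makes the middle term dominate (6) by itself, so any prescribed positive $c_3,c_4$ will do. Our Theorem 3.1 likewise contains their Theorem 3.1.

The constants $c_1,c_2$ depend on $\lambda$ through $\kappa_{r+U}$. Such a dependence is present in the original proof as well: the constants of its Lemma C.3 involve $\Gamma_b$ at a radius $b$ of order $1/\lambda$. The next result goes beyond that proof by removing the dependence. It is not used for the two theorems above.

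**Theorem 3.3.** *Let Assumption 3.1 hold. Put $m=\kappa_TT$, $c_2'=512m^2\log_2(130m^2)$ and $U'=33mT/\lambda$. If $0<\delta<1$ and $n\ge c_2'\log(2\rho/\delta)/\lambda$, then $\mathbb P(S_n\ge U')\le\delta$. If Assumption 3.2 also holds, then $L(f_n)-L(f^*)\le\varepsilon_n(U',\delta)$ with probability at least $1-2\delta$.*

## 4 CONCLUSIONS AND FUTURE WORK

An unconstrained linear part calls for no empirical process theory beyond what a bounded class requires. Convexity and the level-set condition confine the minimizer as soon as the uniform deviation on one fixed ball falls below one. The bounds hold with high probability, and Example 3.5 of Huang and Szepesvári [2014] shows that the expected risk can nevertheless be infinite. Since Theorem 3.1 supplies a deterministic bounded class containing $f_n$, a natural next step is to combine it with localized bounds, such as those of Balázs et al. [2016], to obtain faster rates under curvature conditions.

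## A Appendix

We first collect the standard tools. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of everything else, and let $\Psi:\mathbb R\to\mathbb R$ be convex and nondecreasing. Theorems 3.1 and 3.2 need only the case $\Psi(x)=x$.

**Symmetrization.** For independent integrable processes $\xi_1,\dots,\xi_n$ on a common index set, and for either choice of sign,
$$\mathbb E\,\Psi\Big(\sup_a\pm\sum_i\big(\xi_i(a)-\mathbb E\xi_i(a)\big)\Big)\le\mathbb E\,\Psi\Big(2\sup_a\sum_i\sigma_i\xi_i(a)\Big).$$
This is the usual argument [Ledoux and Talagrand, 1991, Lemma 6.3]. Replace $\mathbb E\xi_i$ by an independent copy $\xi_i'$ using Jensen's inequality, multiply the symmetric differences $\xi_i-\xi_i'$ by $\sigma_i$, and separate the two sums by convexity.

**Contraction** [Ledoux and Talagrand, 1991, proof of Theorem 4.12; Boucheron et al., 2013, Theorem 11.6]. Let $I\ni0$ be an interval and let $\mathcal A\subset I^n$ be bounded. If $\psi_i:I\to\mathbb R$ is $k_i$-Lipschitz and $\psi_i(0)=0$, then
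$$\mathbb E\,\Psi\Big(\sup_{a\in\mathcal A}\sum_i\sigma_i\psi_i(a_i)\Big)\le\mathbb E\,\Psi\Big(\sup_{a\in\mathcal A}\sum_i\sigma_ik_ia_i\Big).$$
The usual statement has $k_i=1$, and this one follows by rescaling the coordinates.

**Dudley's inequality** [Vershynin, 2018, Theorem 8.1.3]. There is a universal constant $D$ such that, for bounded $\mathcal A\subset\mathbb R^n$,
$$\mathbb E\sup_{a\in\mathcal A}\sum_i\sigma_ia_i\le D\int_0^{\operatorname{diam}\mathcal A}\sqrt{\log N(u,\mathcal A,\|\cdot\|)}\,du.$$

The last tool is also known [cf. Kontorovich, 2014, Theorem 1]. We prove it to fix the constants.

**Lemma A.1.**

*(i) If $\mathbb EV=0$ and $\mathbb Ee^{V^2}\le2$, then $\mathbb Ee^{tV}\le e^{t^2}$ for all real $t$.*

*(ii) Suppose that replacing any one argument $z_i$ of $F(z_1,\dots,z_n)$ by $z_i'$ changes $F$ by at most $w(z_i)+w(z_i')$, where $\mathbb Ee^{w(Z)^2/s^2}\le2$. Then, with probability at least $1-\delta$,*
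$$F(Z_1,\dots,Z_n)\le\mathbb EF+4s\sqrt{n\log(1/\delta)}.$$

*Proof.* (i) For $|t|\le1$, the inequality $e^x\le x+e^{x^2}$ and Jensen's inequality give $\mathbb Ee^{tV}\le2^{t^2}$. For $|t|>1$, the inequality $tV\le(t^2+V^2)/2$ gives $\mathbb Ee^{tV}\le\sqrt2\,e^{t^2/2}\le e^{t^2}$.

(ii) Write $F-\mathbb EF=2s\sum_iV_i$, where the $2sV_i$ are the Doob martingale differences. Then $2s|V_i|\le w(Z_i)+\mathbb Ew(Z)$. By convexity of $x\mapsto e^{x^2}$, part (i) applies to $V_i$ conditionally on $Z_1,\dots,Z_{i-1}$. Hence
$$\mathbb P\Big(\sum_iV_i>x\Big)\le\inf_{t>0}e^{nt^2-tx}=e^{-x^2/(4n)}.$$
Take $x=2\sqrt{n\log(1/\delta)}$. □

## B The Proof of Theorem 3.2

We prove the deviation bound first, and then deduce Theorem 3.2 from it and Theorem 3.1. For $u>0$, let

$$\mathcal F_u=\{h+g_\theta:h\in\mathcal H,\ \|\theta\|\le u\},\qquad \Delta_u=\sup_{f,f'\in\mathcal F_u}\big[(L-L_n)(f)-(L-L_n)(f')\big].$$

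By definition,

$$f,f'\in\mathcal F_u\ \text{ and }\ L_n(f)\le L_n(f')\quad\Longrightarrow\quad L(f)\le L(f')+\Delta_u. \tag{7}$$

**Lemma B.1.** *For all $n\ge1$, $u>0$ and $0<\delta<1$, we have $\mathbb P(\Delta_u>\varepsilon_n(u,\delta))\le\delta$.*

*Proof.* Put $b=r+u$, $\kappa=\kappa_b$, $K_i=K_\ell(Y_i,b)$ and $M=(\sum_iK_i^2)^{1/2}$. Functions in $\mathcal F_u$ take values in $[-b,b]$. On this interval, $\psi_i(t)=\ell(Y_i,t)-\ell(Y_i,0)$ is $K_i$-Lipschitz. Subtracting $\ell(y,0)$ from the loss does not change $\Delta_u$. Symmetrize the suprema over $f$ and over $f'$ separately, and then apply contraction given the sample. This yields

$$\mathbb E\Delta_u\le\frac4n\,\mathbb E\sup_{f\in\mathcal F_u}\sum_i\sigma_iK_if(X_i)\le\frac4n\,\mathbb E\Big[\sup_{h\in\mathcal H}\sum_i\sigma_iK_ih(X_i)+u\Big\|\sum_i\sigma_iK_i\phi(X_i)\Big\|\Big].$$

Condition on the sample. The map $h\mapsto(K_ih(X_i))_{i\le n}$ is $M$-Lipschitz from $\|\cdot\|_{\infty,n}$ to the Euclidean norm. By Dudley's inequality and the monotonicity of covering numbers, the first term in the bracket has conditional mean at most
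$$DM\int_0^{2r}\sqrt{\log N(v,\mathcal H,\|\cdot\|_{\infty,n})}\,dv\le AM.$$
The second has conditional mean at most $u(\sum_iK_i^2\|\phi(X_i)\|^2)^{1/2}\le uM$. Since $\mathbb EM\le\kappa\sqrt n$ by (3), we get $\mathbb E\Delta_u\le4\kappa(A+u)/\sqrt n$.

For $f,f'\in\mathcal F_u$ we have $|\ell(y,f(x))-\ell(y,f'(x))|\le2bK_\ell(y,b)$. So Lemma A.1(ii) applies to $\Delta_u$ with $w(x,y)=2bK_\ell(y,b)/n$ and $s=2b\kappa/n$. With probability at least $1-\delta$,

$$\Delta_u\le\frac{4\kappa}{\sqrt n}\Big(A+u+2b\sqrt{\log(1/\delta)}\Big)\le\varepsilon_n(u,\delta),$$

where the last step uses $u\le2b\sqrt{\log2}$. □

*Proof of Theorem 3.2.* By Theorem 3.1, $f^*\in\mathcal F_U$, and $f_n\in\mathcal F_U$ with probability at least $1-\delta$. On that event, (7) gives $L(f_n)-L(f^*)\le\Delta_U$. Lemma B.1 and a union bound finish the proof. □

## C The Proof of Theorem 3.1

We begin by transferring the level-set condition to the true risk:

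$$L(h+g_\theta)<B+1\quad\Longrightarrow\quad\|\theta\|\le U_0:=\frac{R_{B+1}+r}{\sqrt\lambda}<U. \tag{8}$$

To see this, fix $f=h+g_\theta\in\mathcal F$ with $L(f)<B+1$. By the strong law of large numbers, $\bar L_k(f)\to L(f)$ and $\|f\|_k\to\|f\|_2$ almost surely as $k\to\infty$. Assumption 3.1(iv) therefore gives $\|f\|_2\le R_{B+1}$. Thus $\|g_\theta\|_2\le R_{B+1}+r$, and (2) gives (8). The implication (8) is deterministic, so it also applies to data-dependent $h$ and $\theta$.

Since $L(f^*)\le L(h^*)\le B$, it follows at once that $\|\theta^*\|<U$.

We now claim that **$\Delta_U<1$ implies $S_n\le U_0$**. Suppose $L_n(h+g_\theta)\le L_n(h)$ with $\theta\ne0$, and set $t=\min(1,U/\|\theta\|)$. By convexity of the loss,

$$L_n(h+g_{t\theta})\le(1-t)L_n(h)+tL_n(h+g_\theta)\le L_n(h).$$

Both $h+g_{t\theta}$ and $h$ lie in $\mathcal F_U$. Hence (7) and (4) give

$$L(h+g_{t\theta})\le L(h)+\Delta_U<B+1.$$

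By (8), $\min(\|\theta\|,U)=\|t\theta\|\le U_0$. Since $U_0<U$, this forces $\|\theta\|\le U_0$, proving the claim.

Finally, write $\kappa=\kappa_{r+U}$ and note that $r+U\le2T/\sqrt\lambda$. Under (5),

$$\varepsilon_n(U,\delta)^2\le\frac{32\kappa^2A^2+2048\kappa^2T^2\log(2/\delta)/\lambda}{n}\le\frac12 .$$

Lemma B.1 now gives $\mathbb P(S_n\ge U)\le\mathbb P(\Delta_U\ge1)\le\delta$. □

This completes the proof of the theorem of Huang and Szepesvári.

## D The Proof of Theorem 3.3

For this optional refinement, we replace the loss by a piecewise linear minorant that does not involve $h$. The use of the projection matrix in Step 2 follows an idea of Cohen and Peng [2015, Section 8]. Write $\kappa=\kappa_T$ and $K_i=K_\ell(Y_i,T)$, and let $\Phi$ be the $n\times d$ matrix with rows $\phi(X_i)^\top$.

*Step 1: The minorant.* Define
$$a_i^\pm=\frac{\ell(Y_i,\pm T)-\ell(Y_i,0)}{T},\qquad \psi_i(t)=a_i^+\,t_++a_i^-\,(-t)_+ .$$
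The function $\psi_i$ is positively homogeneous and $K_i$-Lipschitz. We have $\ell(Y_i,t)-\ell(Y_i,0)\ge\psi_i(t)-2TK_i$ for all $t$. This follows from convexity when $|t|\ge T$, and from the Lipschitz bounds otherwise. Since $r\le T$, we get $\ell(Y_i,s+t)-\ell(Y_i,s)\ge\psi_i(t)-4TK_i$ whenever $|s|\le r$. Thus, with $v=\Phi\theta$,

$$L_n(h+g_\theta)\le L_n(h)\quad\Longrightarrow\quad\sum_i\psi_i(v_i)\le4T\sum_iK_i. \tag{9}$$

If $\phi(x)\neq0$, functions in $\mathcal F$ take every real value at $x$. As $T>R_{B+1}$, Assumption 3.1(iv) for a single input gives $\bar\ell(x,\pm T)>B+1$. Together with (4), this shows that

$$\mathbb E[a_i^\pm\mid X_i]\ge1/T\quad\text{a.s. on }\{\phi(X_i)\ne0\}. \tag{10}$$

In particular, $m=\kappa T\ge1$.

*Step 2: Its fluctuations.* We use the matrix Chernoff bound [Tropp, 2012, Theorem 1.1] in the following form. Consider a sum of independent positive semidefinite $\rho\times\rho$ matrices of norm at most one, whose mean has smallest eigenvalue $\mu$. Then the sum has smallest eigenvalue at least $\mu/2$, except with probability at most $\rho e^{-\mu/8}$. Applied on $\operatorname{Im}G$, this gives

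$$\|\Phi\theta\|^2\ge\tfrac12n\lambda\|\theta\|^2\quad\text{for all }\theta\in\operatorname{Im}G, \tag{11}$$

except with probability at most $\rho e^{-n\lambda/8}$.

For the rest of this step, condition on inputs satisfying (11). The orthogonal projection $\Pi=\Phi(\Phi^\top\Phi)^+\Phi^\top$ onto $\operatorname{Im}\Phi$ satisfies
$$\sum_i\Pi_{ji}^2=\Pi_{jj}\le\tau:=\frac2{n\lambda},\qquad\sum_j\Pi_{jj}=\rho.$$
Let $\mathcal V=\{v\in\operatorname{Im}\Phi:\sum_i|v_i|\le1\}$, and define
$$W=\sup_{v\in\mathcal V}\sum_i\big(\mathbb E\psi_i(v_i)-\psi_i(v_i)\big),\qquad\zeta_j=\sum_i\Pi_{ji}\sigma_iK_i.$$
For $v\in\mathcal V$ we have $\sum_i\sigma_iK_iv_i=\sum_j\zeta_jv_j\le\max_j|\zeta_j|$. Apply symmetrization and contraction with $\Psi(x)=\cosh(tx_+)-1$, where $t>0$, and then apply Lemma A.1(i) to the variables $\sigma_iK_i/\kappa$. This gives

$$\mathbb E\,\Psi(W/2)\le\sum_j\big(\mathbb E\cosh(t\zeta_j)-1\big)\le\sum_j\big(e^{t^2\kappa^2\Pi_{jj}}-1\big)\le\rho\,t^2\kappa^2e^{t^2\kappa^2\tau}.$$

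For $x\ge0$ we have $\cosh x-1=8\sinh^2(x/4)\cosh^2(x/4)\ge x^2e^{x/2}/8$. Markov's inequality with $t=1/(16T\kappa^2\tau)$ therefore yields

$$\mathbb P\Big(W>\frac1{2T}\Big)\le128\rho m^2e^{t^2\kappa^2\tau-t/(8T)}=128\rho m^2e^{-n\lambda/(512m^2)}.$$

*Step 3: Conclusion.* By (3),
$$\mathbb P\Big(\sum_iK_i>2\kappa n\Big)\le\mathbb P\Big(\sum_iK_i^2>4\kappa^2n\Big)\le2^ne^{-4n}\le e^{-n}.$$
So (11), $W\le1/(2T)$ and $\sum_iK_i\le2\kappa n$ hold together, except with probability at most $130\rho m^2e^{-n\lambda/(512m^2)}$. By the choice of $c_2'$, this is at most $\delta$.

On this event, suppose $L_n(h+g_\theta)\le L_n(h)$ and put $v=\Phi\theta$. Note that $v_i=0$ whenever $\phi(X_i)=0$. By (10), homogeneity and (9),
$$\frac1{2T}\sum_i|v_i|\le\sum_i\psi_i(v_i)\le8mn.$$
Since $|v_i|\le\|\theta\|$, inequality (11) gives
$$\tfrac12n\lambda\|\theta\|^2\le\|\theta\|\sum_i|v_i|\le16mTn\|\theta\|.$$
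Hence $S_n\le32mT/\lambda<U'$. Also $\|\theta^*\|<U\le U'$ by (8), so the risk bound follows from (7) and Lemma B.1 with $u=U'$. □
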